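# The Heavy-Traffic Cost of Fluid-Optimal Dispatching

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how optimal size-aware fluid dispatching performs on discrete jobs. Poisson arrivals at load $\rho$ are routed to $n$ identical FCFS servers by the optimal fluid policy, except that least-work-left is used whenever the smallest backlog is at most a buffer level $b>0$. Job sizes have a continuous positive density and finite variance.

For every fixed $n\ge2$ and $b$, the mean waiting time is asymptotic to $C(1-\rho)^{-(2n-1)}$ as $\rho\to1$, with an explicit $C$. Random splitting achieves order $(1-\rho)^{-1}$. For buffers that grow at most logarithmically in $1/(1-\rho)$, we also locate, up to an additive constant, the level at which the policy becomes heavy-traffic optimal.

## 1. Introduction

Optimal dispatching to FCFS (first-come first-served) servers with known job sizes and backlogs has no known simple description. Xie, Hyytiä and Righter [1] introduced a tractable fluid version of the problem and derived two-server heuristics from it, F-BLB and F-BLBH. These follow the optimal fluid policy and switch to least-work-left (LWL) when the short queue falls below a fixed buffer level.

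The evidence in [1] is encouraging. The fluid value function is matched there with the optimal heavy-traffic delay, and F-BLBH is nearly optimal in simulations. The authors propose extending the heuristics to more servers.

We show how far this approach can go. Let $\varepsilon=1-\rho$. For Poisson arrivals, and job sizes with a continuous positive density and finite variance, our contributions are the following.

1. With any fixed positive buffer, the $n$-server version of F-BLB is stable for small $\varepsilon$, but its mean waiting time grows as $\varepsilon^{-(2n-1)}$. We find the exact constant. The two heuristics of [1], with the parameters used there, have delay of order $\varepsilon^{-3}$.
2. The backlogs separate into different scales. For $k\ge2$, the $k$th smallest concentrates at an explicit multiple of $\varepsilon^{-(2k-1)}$.
3. Among buffers of size $O(\log(1/\varepsilon))$ there is a sharp threshold at $\frac{2n-2}{(2n-1)\gamma}\log(1/\varepsilon)$, where $\gamma$ is explicit. If the buffer falls short of it by a diverging amount, the ratio to the optimal delay diverges. If the buffer exceeds it by a diverging amount, the ratio tends to one.

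The exponent has an informal explanation. The fluid policy drains a short queue at a rate of order $\sqrt{u_k/u_{k+1}}$, where $u_k$ is its backlog and $u_{k+1}$ is the next larger one. With discrete jobs, this drift ends in idleness, and a stable system can idle only at rate $\varepsilon$. So the smallest backlog must spread over a range of order $1/\varepsilon$, and each further backlog must be $\varepsilon^{-2}$ times larger than the previous one.

## 2. Related Work

The closest results are those of [1] and of Xie, Grosof and Scully [2]. The latter prove a lower bound for every size- and state-aware policy and show that their CARD policy attains it in heavy traffic. Their analysis uses a work threshold of order $(\varepsilon^{-1}\log\varepsilon^{-1})^{1/3}$ for the short queues. We know of no earlier analysis of the stability or delay of the fluid-based heuristics.

Translating fluid controls into stochastic policies is a classical subject. Tracking policies are optimal on the fluid scale [3, 4], and Chen, Pandit and Meyn [5] study when a translation is nearly optimal. Logarithmic safety stocks and logarithmic regret appear in the work of Bell and Williams [6] and Meyn [7, 8], so the idea of a logarithmic buffer is not new. Our contribution is the exact delay when the buffer is too small, together with the exact threshold. Gamarnik and Meyn [9] construct a different failure of fluid reasoning, in which a stable fluid limit coexists with heavy stationary tails.

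Our proofs use the drift method [10] and perturbed test functions [11]. A cube-root balance between drift and noise, like the one for our shortest queue, occurs in [2] and in dynamic pricing [12].

## 3. Dispatching Model

There are $n\ge2$ FCFS servers, each of rate $1/n$. Jobs arrive in a Poisson process of rate $\rho=1-\varepsilon$, where $0<\varepsilon\le1/(2n)$. Sizes are independent copies of $X$, with $E[X]=1$, $E[X^2]<\infty$ and tail $\bar F$. The density $f$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$.

These assumptions hold throughout. We fix $n$ and $f$ and let $\varepsilon\to0$. Constants $c,C>0$ and $o(\cdot)$ terms are uniform in the state.

We list backlogs in increasing order, $u_1\le\dots\le u_n$, and put $S_k=u_1+\dots+u_k$. Let
$$G(h)=E[X;X\le h],\qquad m_k=G^{-1}(k/n),$$
so that $m_0=0$ and $m_n=\infty$. For $1\le k<n$ define
$$a_k=m_k^2f(m_k)\int_{m_{k-1}}^{m_{k+1}}|x-m_k|f(x)\,dx .$$
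Also let $\sigma^2=E[X^2;X\le m_1]$ and $K=n\bar F(m_{n-1})$. By [2, Theorems 3.1 and 3.3], the optimal mean waiting time is asymptotic to $KE[X^2]/(2\varepsilon)$.

### 3.1 The fluid problem

A fluid control sends a fraction $\alpha_i(t,x)$ of the jobs of size $x$ to server $i$ at time $t$. The resulting job rate and load are
$$\lambda_i=\rho E[\alpha_i(t,X)],\qquad \rho_i=\rho E[X\alpha_i(t,X)].$$
As in [1], no capacity is wasted before the system empties at time $T=S_n(0)/\varepsilon$. The problem is
$$\text{minimize } n\int_0^T\sum_i\lambda_iu_i\,dt\quad\text{subject to}\quad \dot u_i=\rho_i-\tfrac1n,\quad u_i\ge0 .$$
The straight path to the origin is feasible. An optimum exists because the feasible controls are weak-\* compact, and weak-\* convergence of controls gives uniform convergence of paths.

Relabelling the servers over time keeps a path sorted without changing its cost. By the short-to-short principle [1, Proposition 1], we may then take the control to be a threshold rule. Thus $0=h_0\le\dots\le h_n=\infty$, and queue $k$ receives the sizes in $I_k=[h_{k-1},h_k)$. The sum $S_k$ drains at rate
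$$d_k=k/n-\rho G(h_k).$$
In particular, $d_0=0$ and $d_n=\varepsilon$.

**Proposition 1.** *On any optimal path from a state with $u_1>0$, the thresholds agree almost everywhere with nondecreasing functions of time. For $1\le k<n$, the initial rates $d_k=d_k(0+)$ satisfy*
$$0\le d_k\le C\sqrt{S_k/S_{k+1}},\tag{1}$$
$$d_k^2=(2a_k+o(1))\,S_k/S_{k+1}\quad\text{uniformly as }\varepsilon+d_k+d_{k+1}\to0 .\tag{2}$$

The proof is in the appendix.

### 3.2 The policy

Let $B=\{u_1\le b\}$. The policy *F-BLB with buffer $b$* acts as follows.

- In a state in $B$, it sends every job to a shortest queue.
- In any other state, it uses the initial thresholds of an optimal fluid path from that state. If there are several such paths, any measurable choice is allowed.

For $n=2$ this is the policy of [1]. We set $d_k=0$ on $B$ for $k<n$. Our analysis uses no property of the thresholds other than (1) and (2).

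## 4. Analysis with $n$ Servers

The effect of the buffer is described by the increasing solution of the renewal equation
$$R(t)=1+n\rho\int_0^tR(t-x)\bar F(x)\,dx .\tag{3}$$
For $1\le k<n$ put
$$\beta_k=1+(n\rho-k)R(b),\qquad \delta_k=\varepsilon\beta_k ,$$
and define the levels
$$\ell_2=\frac{4a_1\sigma^2}{9\,\Gamma(5/3)^3\,\delta_1^3},\qquad \ell_{k+1}=\frac{2a_k}{\delta_k^2}\,\ell_k\quad(2\le k<n).$$
Since $n\rho-k\ge1/2$, all the $\delta_k$ have the same order, and $\ell_k\asymp\delta_1^{-(2k-1)}$. We write $W$ for the stationary waiting time.

**Theorem 1 (Fixed buffer).** *Fix $b>0$. For small $\varepsilon$, F-BLB is positive recurrent, and*
$$\lim_{\varepsilon\to0}\varepsilon^{2n-1}E[W]=\frac{4Ka_1\sigma^2}{9\,\Gamma(5/3)^3\beta_1^3}\prod_{k=2}^{n-1}\frac{2a_k}{\beta_k^2},$$
*where the $\beta_k$ are evaluated at $\rho=1$. In stationarity, $u_k/\ell_k\to1$ in probability for $2\le k\le n$.*

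Let $\gamma>0$ solve $n\int_0^\infty e^{-\gamma x}\bar F(x)\,dx=1$.

**Theorem 2 (Buffer threshold).** *Let $b=b(\varepsilon)$ satisfy $b_0\le b\le b_1\log(1/\varepsilon)$ for constants $b_0,b_1>0$, and put*
$$\omega=\gamma b-\frac{2n-2}{2n-1}\log\frac1\varepsilon .$$
*For small $\varepsilon$, F-BLB is positive recurrent.*

*(i) If $\omega\to-\infty$, then $u_k/\ell_k\to1$ in probability for $2\le k\le n$, and*
$$E[W]\sim K\ell_n\asymp e^{-(2n-1)\omega}/\varepsilon .$$

*(ii) If $\omega\to+\infty$, then $E[W]\sim KE[X^2]/(2\varepsilon)$, so the policy is heavy-traffic optimal.*

Theorem 1 is the case of constant $b$ in part (i). From now on, $b$ is as in Theorem 2.

### 4.1 Drifts

**Lemma 1.** *We have $R(b)\asymp e^{\gamma b}$, and hence $\delta_1\asymp e^{\omega}\varepsilon^{1/(2n-1)}$.*

*Proof.* The function $R$ increases with $\rho$. At $\rho=1$, the key renewal theorem gives $R(t)\le Ce^{\gamma t}$.

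For the lower bound, let $\gamma_\rho=\gamma-O(\varepsilon)$ solve $n\rho\int_0^\infty e^{-\gamma_\rho x}\bar F(x)\,dx=1$. Since $\bar F$ decreases,
$$n\rho\int_t^\infty e^{\gamma_\rho(t-x)}\bar F(x)\,dx\le1 .$$
Thus $e^{\gamma_\rho t}$ is a subsolution of (3), and $R(b)\ge e^{\gamma_\rho b}\sim e^{\gamma b}$. ∎

The generator of the backlog process is
$$\mathcal Ag=\dot g+\rho E[\Delta g].$$
Here $\dot g$ is the right derivative in the absence of arrivals, and $\Delta g$ is the change caused by one arrival. If the process has a stationary law with finite mean, then $E[\mathcal Ag]=0$ for each Lipschitz function $g$ used below.

Let $Z_k=\frac1n\#\{i\le k:u_i=0\}$, so that $Z=Z_n$ is the idle capacity. Define
$$J=\frac{\mathbf 1_B}{nR(b)},\qquad \psi=\frac1{R(b)}\int_0^{(b-u_1)^+}R(t)\,dt,\qquad \bar S_k=S_k+\psi .$$
The function $\psi$ is nonincreasing, with $0\le\psi\le(b-u_1)^+$. Each $\bar S_k$ is nondecreasing, with $0\le\Delta\bar S_k\le X$.

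**Lemma 2.** *We have $\mathcal AS_n=Z-\varepsilon$ and $\mathcal A\psi\ge J-Z$. For $k<n$,*
$$\mathcal AS_k=(\beta_k-1)J+Z_k-d_k-r_k,\qquad 0\le r_k\le\frac{E[X^2]}{u_{k+1}-u_k}.$$
*If $u_2>b$, then $\mathcal A\psi=J-Z$ and $\mathcal A\bar S_k=\beta_kJ-d_k-r_k$.*

*Proof.* The formula for $S_n$ is immediate. For $k<n$, note that $(\beta_k-1)J=(\rho-k/n)\mathbf 1_B$. A job sent to queue $i\le k$ raises $S_k$ by $\min(X,u_{k+1}-u_i)$, and other jobs leave $S_k$ unchanged. The rate of shortfall relative to the job sizes is $r_k$, and it is at most $E[(X-(u_{k+1}-u_k))^+]$.

On $B$, the new minimum backlog is $\min(u_1+X,u_2)$. By (3), the jump part of $\mathcal A\psi$ is therefore at least
$$-\frac{R(b-u_1)-1}{nR(b)},$$
with equality if $u_2>b$. The continuous part is $R(b-u_1)/(nR(b))$ if $u_1>0$, and zero if $u_1=0$. Off $B$, both parts vanish. ∎

Taking stationary expectations gives $E[Z]=\varepsilon$ and $E[J]\le\varepsilon$. Consequently,
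$$\Pr(B)\le C\delta_1,\qquad E[d_k]\le\min\{\delta_k,\ \Pr(B)+\varepsilon\}.\tag{4}$$

To handle the shortest queue, define $\Phi$ by $\Phi(0)=0$ and
$$\Phi'(z)=\frac1{\Gamma(5/3)}\int_0^\infty e^{z^{3/2}-(z+s)^{3/2}}\,ds .$$
This function is increasing and concave, with $\Phi'(0)=1$ and
$$\tfrac32\sqrt z\,\Phi'-\Phi''=1/\Gamma(5/3).$$
The inequality $(z+s)^{3/2}-z^{3/2}\ge\frac32s\sqrt z$ gives $\Phi'\le Cz^{-1/2}$ and $|\Phi''|\le Cz^{-3/2}$. Hence $\Phi''$ is bounded and uniformly continuous, and $z\Phi''$ is bounded.

With $\Lambda(y)=(9\sigma^4y/(32a_1))^{1/3}$ and $z=w/\Lambda(y)$, the differential equation becomes
$$\sqrt{\frac{2a_1w}{y}}\,\Phi'(z)-\frac{\sigma^2}{2\Lambda(y)}\Phi''(z)=\delta_1\Big(\frac{\ell_2}{y}\Big)^{1/3}.\tag{5}$$

### 4.2 The upper bound

The next result bounds idleness when the total backlog is large. It is proved in the appendix.

**Proposition 2.** *Let $\kappa=\kappa(\varepsilon)\in(0,1)$ satisfy $\delta:=\kappa\delta_1\le\varepsilon^{1/(2n)}$, and put*
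$$L_k=\kappa^{-(2k-1)}\ell_k\asymp\delta^{-(2k-1)} .$$
*There are functions $H$ and $\tilde H$, nonincreasing in every backlog and with Lipschitz constants $O(1)$, such that $H\le0$, $\sup|H|=o(L_n)$, and on $\{S_n\ge L_n\}$,*
$$Z+\mathcal AH\le(\kappa+o(1))\varepsilon,\qquad \mathcal A\tilde H\le o(1)-\frac{\mathbf 1_B}{2n}.$$

**Corollary 1.** *If also $\limsup\kappa<1$, the process is positive recurrent for small $\varepsilon$, and*
$$E[(S_n-L_n)^+]\le\frac{E[X^2]/(2\varepsilon)+o(L_n)}{1-\kappa-o(1)},\tag{6}$$
$$\Pr(B)\le o(1)+C\Pr(S_n<L_n).\tag{7}$$

*Proof.* Let $D=(S_n-L_n)^+$. Then $\mathcal AD\ge-\varepsilon$ and
$$\mathcal A(D^2/2)\le D(Z-\varepsilon)+E[X^2]/2 .$$
Since $\Delta D\,\Delta H\le0$, we also have $\mathcal A(DH)\le D\,\mathcal AH+H\,\mathcal AD$. Therefore
$$\mathcal A\big(D^2/2+DH\big)\le-(1-\kappa-o(1))\,\varepsilon D+E[X^2]/2+\varepsilon\sup|H| .$$
The function $D^2/2+DH$ is bounded below. From any bounded set, the system empties within a bounded time with probability bounded away from zero. The Foster–Lyapunov criterion [13] now gives positive recurrence, and shows that the right side has nonnegative stationary mean. This is (6).

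Inequality (7) follows from $E[\mathcal A\tilde H]=0$ and $|\mathcal A\tilde H|\le C$. ∎

### 4.3 The lower bound

**Proposition 3.** *If $\omega\to-\infty$, then $\xi_k:=S_k/\ell_k\to1$ in probability for $2\le k\le n$, and $\xi_n\to1$ in $L^1$.*

*Proof.* By Lemma 1, $\delta_1=o(\varepsilon^{1/(2n-1)})$. Hence $1/\varepsilon=o(\ell_n)$ and $b=o(\ell_2)$. Applying (6) with constant $\kappa$ and then letting $\kappa\uparrow1$ gives
$$E[(\xi_n-1)^+]\to0 .\tag{8}$$

By (4), the event $\mathcal E=\{u_1>b,\ \max_{k<n}d_k\le\sqrt{\delta_1}\}$ has probability tending to one. On $\mathcal E$, (2) gives $d_k=(1+o(1))\delta_k\sqrt{\xi_k/\xi_{k+1}}$ for $2\le k<n$. Using (4) again,
$$E\big[\sqrt{\xi_k/\xi_{k+1}};\mathcal E\big]\le1+o(1),\qquad 2\le k<n .\tag{9}$$

We next show that, for each fixed $\eta>0$,
$$E[(\xi_2+\eta)^{-1/3}]\le1+o(1).\tag{10}$$
Consider $\Theta(w,y)=\Lambda(y)\Phi(w/\Lambda(y))$, evaluated at $w=S_1$ and $y=S_2+\eta\ell_2$. The function $\Lambda\Phi(w/\Lambda)$ is concave and nondecreasing in $(w,\Lambda)$, and $\Lambda(y)$ is concave and increasing. So $\Theta$ is concave and nondecreasing. Differentiation gives
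$$\Theta_w\le1,\qquad \Theta_y\le w/(3y),\qquad |\Theta_{wy}|\le C/y .$$

Concavity gives $\mathcal A\Theta\le\Theta_w\mathcal AS_1+\Theta_y\mathcal AS_2$. Off $B$, this is nonpositive. On $B$, it is at most $(\beta_1-1)J+Z+b/(\eta\ell_2)$. Thus
$$E[\mathcal A\Theta;B]\le(1+o(1))\delta_1 .$$

On $\mathcal E$ we need a finer bound. Since $\Delta S_1\le X\mathbf 1_{X<h_1}$ and $\Delta S_2\le X$,
$$\Delta\Theta\le\Theta(w+X\mathbf 1_{X<h_1},y)-\Theta(w,y)+\Theta_y\,\Delta S_2+CX^2/y .$$
Here $\mathcal AS_2\le0$, $h_1=m_1+o(1)$ and $1/\Lambda(y)=O(\delta_1)$. Taylor expansion, followed by (2) and (5), gives
$$\mathcal A\Theta\le-d_1\Phi'(z)+\frac{\sigma^2}{2\Lambda(y)}\Phi''(z)+o(\delta_1)\le-\delta_1(\xi_2+\eta)^{-1/3}+o(\delta_1).$$
Now $E[\mathcal A\Theta]=0$ and $\Pr(\mathcal E)\to1$ prove (10).

On $\mathcal E$, put $\chi_1=\xi_2^{-1/3}$ and $\chi_k=\sqrt{\xi_k/\xi_{k+1}}$ for $2\le k<n$. Set these variables to zero elsewhere. By (9) and (10) they are tight, and every subsequential weak limit has $E[\chi_k]\le1$.

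On $\mathcal E$ we have $\chi_1^3\chi_2^2\cdots\chi_{n-1}^2=1/\xi_n$. By (8) and the arithmetic–geometric mean inequality, every limit satisfies
$$1\le(\chi_1^3\chi_2^2\cdots\chi_{n-1}^2)^{1/(2n-1)}\le\frac{3\chi_1+2\chi_2+\dots+2\chi_{n-1}}{2n-1}\quad\text{a.s.}$$
The right side has mean at most one, so both inequalities are equalities. Hence every $\chi_k$ equals one, and $\xi_k\to1$ in probability. Convergence of $\xi_n$ in $L^1$ follows from (8). ∎

### 4.4 Proof of Theorem 2

Positive recurrence follows from Corollary 1 with $\kappa=\min\{1/2,\varepsilon^{1/(2n)}/\delta_1\}$.

Since arrivals are Poisson, $E[W]$ is the stationary mean of the expected wait in the current state. That wait is always at most $nS_n$. Suppose that $u_1>b$ and all $d_k=o(1)$. Then (2) gives $S_k=o(S_{k+1})$ for all $k<n$, and $h_{n-1}\to m_{n-1}$. In such states the expected wait is
$$n\bar F(h_{n-1})u_n+O(S_{n-1})=(K+o(1))S_n .\tag{11}$$
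Part (i) now follows from Proposition 3, $\Pr(\mathcal E)\to1$ and Lemma 1.

In part (ii), Lemma 1 lets us choose $\delta$ with
$$\varepsilon^{1/(2n-1)}\ll\delta\ll\min\{\delta_1,\varepsilon^{1/(2n)}\}.$$
Then $\kappa=\delta/\delta_1\to0$ and $L_n=o(1/\varepsilon)$. By (6), $\varepsilon E[S_n]\le E[X^2]/2+o(1)$.

The total backlog dominates the workload $V$ of a unit-rate M/G/1 queue fed by the same arrivals. Classically, $\varepsilon E[V]\to E[X^2]/2$, and $\varepsilon V$ converges in law to an exponential variable with that mean [14]. Hence $\varepsilon(S_n-V)\to0$ in $L^1$. It follows that $\varepsilon S_n$ is uniformly integrable and $\Pr(S_n<L_n)\to0$.

By (7) and (4), $\Pr(B)\to0$ and $E[d_k]\to0$. So (11) holds with probability tending to one, and $\varepsilon E[W]\to KE[X^2]/2$. ∎

## 5. An Example with Two Servers

F-BLBH differs from F-BLB by always sending jobs smaller than a fixed $h_S$ to the short queue. Off $B$, this replaces $d_1$ by $\min\{d_1,1/2-\rho G(h_S)\}$. If $h_S<m_1$, the second term is bounded away from zero, so (1) and (2) still hold.

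**Corollary 2.** *For $n=2$ and fixed $h_S<m_1$, Theorems 1 and 2 hold for F-BLBH with the same constants.*

For exponential sizes,
$$m_1\approx1.678,\qquad a_1\approx0.553,\qquad \sigma^2\approx0.474,\qquad K\approx0.373 .$$
Also $\gamma=1$, and $R(t)=2e^t-1$ at $\rho=1$. For fixed $b$, both policies therefore satisfy
$$E[W]\sim\frac{c_*\,e^{-3b}}{(1-\rho)^3},\qquad c_*\approx0.0074 .$$
The buffer threshold is $\frac23\log(1/\varepsilon)$.

The simulations in [1] use $b=3$ for F-BLB and $(b,h_S)=(2,1.5)$ for F-BLBH, so both are covered. The asymptote above reaches $1/\varepsilon$, the heavy-traffic delay of LWL, only at $\varepsilon\approx0.001$ and $\varepsilon\approx0.004$, respectively. Our result is thus compatible with good performance at moderate loads.

## 6. Future Work

We have not determined the limit of $\varepsilon E[W]$ when $\omega$ converges to a finite value. It would also be useful to know how the exponent changes when the size distribution has an atom, or a vanishing density, at one of the points $m_k$. The square-root law (2) need not hold in those cases.

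## 7. Appendix

### 7.1 Proof of Proposition 1

Fix a sorted optimal path $u(t)$ with threshold control $\alpha$.

**Multipliers.** For any control $\tilde\alpha$, define $\tilde u_i(t)=\int_t^T(1/n-\tilde\rho_i)\,ds$. The control is feasible exactly when $\tilde u(0)=u(0)$ and $\tilde u\ge0$. The feasible set is convex, so $\alpha$ minimizes over it the linearized cost
$$n\int_0^T\sum_i(\tilde\lambda_iu_i+\lambda_i\tilde u_i)\,dt .$$

Write the state constraint as $\tilde u/(T-t)\ge0$ in the space of bounded continuous functions on $[0,T)$. Since $u(0)>0$, the straight path lies in the interior of the positive cone. Under this condition, the convex multiplier theorem [15, §8.3] lets us move the constraint into the objective. The multiplier is a positive continuous functional that vanishes at $u/(T-t)$.

The resulting infimum is a convex function of the prescribed value of $\tilde u(0)$. Straight paths show that $u(0)$ lies in the relative interior of its domain. A subgradient therefore removes this constraint too.

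Changing the control on $[0,T']$, with $T'<T$, changes $\tilde u$ only on $[0,T']$. On such changes of path, the multiplier acts through locally finite measures $\mu_i\ge0$ carried by $\{u_i=0\}$. By Fubini's theorem, the Lagrangian changes by
$$\int\sum_i\big[nu_i(\tilde\lambda_i-\lambda_i)+p_i(\tilde\rho_i-\rho_i)\big]dt,\qquad p_i(t)=c_i-n\int_0^t\lambda_i\,ds+\mu_i[0,t],$$
for some constants $c_i$. Hence, for almost every $(t,x)$, size $x$ goes to a queue that minimizes $nu_i+p_ix$.

For $i<j$, let $P=P_{ij}=p_i-p_j$ and $Y=Y_{ij}=n(u_j-u_i)\ge0$. Then $Px\le Y$ on $I_i$ and $Px\ge Y$ on $I_j$. Where $u_i>0$, we have $\dot P=n(\lambda_j-\lambda_i)$ and $\dot Y=n(\rho_j-\rho_i)$, so
$$P\dot Y-Y\dot P=n\rho\int_{I_i\cup I_j}|Px-Y|f(x)\,dx\ge0 .\tag{12}$$

**Monotonicity.** We use induction on $k$, starting from $h_0=0$. Let $O$ be a component of $\{t\in(0,T):u_k(t)>0\}$. Let $\mathcal T\subset O$ be the relatively closed set where $(P_{kj},Y_{kj})=0$ for some $j>k$.

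Off $\mathcal T$, the polar angle $\vartheta_j\in[0,\pi]$ of $(P_{kj},Y_{kj})$ is nondecreasing by (12). Sizes below $x_j=\tan\min(\vartheta_j,\pi/2)$ strictly prefer $k$ to $j$, and larger sizes strictly prefer $j$. Thus
$$h_k=\max\{h_{k-1},\min_{j>k}x_j\},$$
which is nondecreasing on each component of $O\setminus\mathcal T$.

Suppose that such a component ends at $t_0\in\mathcal T$, where the vector for the pair $(k,j)$ vanishes. Its length is $O(t_0-t)$, so (12) gives
$$\dot\vartheta_j\ge\frac{c}{t_0-t}\int_{I_k}|x\cos\vartheta_j-\sin\vartheta_j|f(x)\,dx .$$
If $h_k(t_0-)>h_{k-1}(t_0-)$, the integral is bounded away from zero near $t_0$. The angle would then diverge, which is impossible. Hence $h_k(t_0-)=h_{k-1}(t_0-)$.

At almost every point of $\mathcal T$, some pair $(k,j)$ has $\dot P=\dot Y=0$. These two queues then have equal job rates and equal loads. Since their size intervals are disjoint, both intervals are empty, and $h_k=h_{k-1}$.

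Because $h_{k-1}$ is nondecreasing and $h_k\ge h_{k-1}$, these facts show that $h_k$ is nondecreasing on all of $O$. So $S_k$ is convex on $O$. A positive convex function cannot vanish at both ends of an interval, so the only component is $O=(0,\tau_k)$.

It follows that $S_k$ is convex and nonincreasing on $[0,T]$, which completes the induction. In particular $d_k\ge0$, so $h_k$ is uniformly bounded for $k<n$.

**The rate of change of $d_k$.** Consider a compact time interval on which $u_{k+1}>u_k$. For $i\le k<j$, the ratio $q_{ij}=P_{ij}/Y_{ij}$ satisfies
$$dq_{ij}=-\frac{\rho}{u_j-u_i}\Big(\int_{I_i\cup I_j}|q_{ij}x-1|f(x)\,dx\Big)dt+\frac{d\mu_i}{Y_{ij}} .$$
The minimizing rule gives $1/h_k=\min_{i\le k}\max_{j>k}q_{ij}$. Each $q_{ij}$ can decrease only at a bounded rate, so the same holds for $1/h_k$. Since $1/h_k$ is nonincreasing, it is Lipschitz.

Let $i\le k$ be the last index with $I_i\ne\emptyset$, and let $j>k$ be the first with $I_j\ne\emptyset$. Then $1/h_k=q_{ij}$. Derivatives agree almost everywhere on the set where two functions agree. Using $-\dot d_k=\rho h_kf(h_k)\dot h_k$, we obtain
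$$-\dot d_k\le\frac{\rho^2h_k^2f(h_k)}{u_j-u_i}\int_{I_i\cup I_j}|x-h_k|f(x)\,dx\le\frac{C}{u_{k+1}-u_k}.\tag{13}$$
The first inequality is an equality where $u_i>0$.

**Proof of (1).** Put $y=S_{k+1}(0)$ and $d=d_k(0+)\le1$. We may assume $S_k(0)\le y/4$. For $t\le y/4$,
$$u_{k+1}-u_k\ge S_{k+1}-2S_k\ge y/4 .$$
By (13), $d_k(t)\ge d-Ct/y$ on this interval, and we may take $C\ge4$. Integrating up to $t=dy/C$ gives $S_k(0)\ge d^2y/(2C)$.

**Proof of (2).** The drainage rates are nonincreasing. So, uniformly in time, $h_k\to m_k$, $h_{k+1}\to m_{k+1}$ and $h_{k-1}\le m_{k-1}+o(1)$. In particular, queues $k$ and $k+1$ always receive work.

By the monotonicity argument, $\mathcal T$ is then null and no component of its complement ends in it. Hence $\mathcal T$ is empty. Since $Y_{k,k+1}=h_kP_{k,k+1}$ almost everywhere, continuity shows that $u_{k+1}>u_k$ on $(0,\tau_k)$. There (13) reads
$$-\dot d_k=\frac{a(t)}{u_{k+1}-u_k},\qquad a(t)=\rho^2h_k^2f(h_k)\int_{h_{k-1}}^{h_{k+1}}|x-h_k|f(x)\,dx,$$
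with $a_k-o(1)\le a(t)\le C$.

It follows that $\tau_k\le Cdy=o(y)$ and $S_k(0)\le d\tau_k=o(y)$. So $u_{k+1}-u_k=(1+o(1))y$ on $[0,\tau_k]$. The gap is positive at $\tau_k$, so $d_k$ is continuous there and $d_k(\tau_k)=0$. Multiplying by $d_k$ and integrating,
$$\frac{d^2}2=\frac{1+o(1)}{y}\int_0^{\tau_k}a(t)\,d_k(t)\,dt .$$

We have $\int_0^{\tau_k}d_k\,dt=S_k(0)$, and $a(t)=a_k+o(1)$ unless $d_{k-1}(t)>\sqrt d$. The exceptional times have measure at most $S_{k-1}(0)/\sqrt d$, so they contribute at most $C\sqrt d\,S_k(0)$ to the integral. This proves (2). ∎

### 7.2 Proof of Proposition 2

The assumption on $\delta$ makes both $b$ and $\log(1/\varepsilon)$ of order $O(\log(1/\delta))$. All drift estimates below are on $\{S_n\ge L_n\}$.

**Soft maxima.** Let $\theta=\delta^{5/4}$. Given at most $n$ nonincreasing functions $g_j$ with Lipschitz constants $O(1)$, define
$$\operatorname{smax}(g_j)=\theta^{-1}\log\sum_je^{\theta g_j},\qquad \pi_j=\frac{e^{\theta g_j}}{\sum_ie^{\theta g_i}} .$$
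The soft maximum is again nonincreasing, with Lipschitz constant $O(1)$. Call $g_j$ *active* if $\pi_j\ge\varepsilon^2$. An active function is within $2\theta^{-1}\log(1/\varepsilon)=o(\delta^{-3/2})$ of the maximum.

We have $\log v\le v-1$ for $v>0$, and $e^v-1\le v+v^2/2$ for $v\le0$. Applying these to the jumps gives
$$\mathcal A\operatorname{smax}(g_j)\le\sum_{j\text{ active}}\pi_j(\mathcal Ag_j+C\theta)+C\varepsilon^2 .\tag{14}$$
Constant functions may be omitted from the sum.

**States with $u_2>b$.** Let $\Lambda=\Lambda(L_2)\asymp1/\delta$. Define $\hat\Phi$ by $\hat\Phi(0)=0$ and $\hat\Phi'=(\Phi'-\delta^{1/4})^+$. It is constant beyond a point of order $O(\delta^{-1/2})$. Put
$$g_1=-\Lambda\hat\Phi(\bar S_1/\Lambda),\qquad g_k=\frac{\beta_1}{\beta_k}(L_k-\bar S_k)\quad(2\le k<n),$$
and let $M=\operatorname{smax}(g_1,\dots,g_{n-1})$. Then $-C\delta^{-3/2}\le g_1\le0$ and $\sup|M|=o(L_n)$.

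We claim that, when $u_2>b$, every active $g_k$ satisfies
$$\mathcal Ag_k\le(1+o(1))\delta-(1-o(1))\beta_1J .\tag{15}$$

If $k=1$ and $\bar S_1/\Lambda$ lies where $\hat\Phi$ is constant, then $\mathcal Ag_1=0$ and the state is not in $B$, so (15) holds. Otherwise $k=1$ implies $S_1=O(\delta^{-3/2})$. For $k\ge2$, comparison with $g_1$ gives $S_k\le(1+o(1))L_k$.

In both remaining cases, $S_j\ge(1-o(1))L_j$ for all $j>k$. For $j<n$ this follows by comparison with $g_j$, and for $j=n$ it is assumed. Hence $S_k=o(L_{k+1})$ and $r_k=o(\delta)$. Moreover,
$$d_k^2\le(2a_k+o(1))\,S_k/L_{k+1}.\tag{16}$$
On $B$ this is trivial. Off $B$, if $S_{k+1}\ge L_{k+1}/\delta$, it follows from (1). Otherwise, either $k+1=n$ or $S_{k+1}/S_{k+2}=O(\delta)$. Then $d_k$ and $d_{k+1}$ tend to zero by (1), and (2) applies.

For $k\ge2$, (16) gives $d_k\le(1+o(1))\kappa\delta_k$. Lemma 2 then proves (15), since $\kappa\delta_k\beta_1/\beta_k=\delta$.

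For $k=1$, put $z=\bar S_1/\Lambda$. Off $B$, we have $\Delta\bar S_1\le X\mathbf 1_{X<h_1}$ with $h_1\le m_1+o(1)$. Also $\hat\Phi'\le\Phi'$ and $\hat\Phi''\ge\Phi''$. Taylor expansion, (16) and (5) give
$$\mathcal Ag_1\le d_1\Phi'(z)-\frac{\sigma^2}{2\Lambda}\Phi''(z)+o(\delta)\le(1+o(1))\delta .$$
On $B$, we have $z\le b/\Lambda\to0$, so $\mathcal Ag_1\le-(1-o(1))\beta_1J+O(\delta)$. The last term can be absorbed, because $\beta_1J\ge1/(2n)$ on $B$. This proves (15).

After multiplying $M$ by a suitable factor $1+o(1)$, (14) yields
$$\mathcal AM\le(1+o(1))\delta+C\varepsilon^2-\beta_1J\qquad\text{when }u_2>b .\tag{17}$$

**States with $u_2\le b$.** We construct a nonincreasing function $N$, with Lipschitz constant $O(1)$ and $\sup|N|=o(L_n)$, such that
$$\mathcal AN\le C\varepsilon^2-c\,\mathbf 1_{u_2\le b}.\tag{18}$$
For $n=2$ take $N=0$, since $S_2\ge L_2$ forces $u_2>b$.

For $n\ge3$, let $L_k'=\delta^{-(2k-2-1/k)}$ for $2\le k\le n$. Then
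$$L_2'=\delta^{-3/2},\qquad L_k'/L_{k+1}'=o(\delta^2),\qquad L_n'=o(L_n).$$
Put
$$\tilde g_k=L_k'-S_k+\frac1{4n^2}\sum_{j<k}S_j,\qquad N=\operatorname{smax}(0,\tilde g_2,\dots,\tilde g_{n-1}).$$
Each $\tilde g_k$ is nonincreasing and lies between $L_k'-S_k$ and $L_k'-S_k/2$. If it is active, then $S_k\le3L_k'$ and $S_{k+1}\ge L_{k+1}'/2$. So $d_k+r_k=o(\delta)$, by (1) and Lemma 2.

On $B$, we have $\mathcal AS_k\ge1/(2n)-o(1)$ and $\mathcal AS_j\le1$. Hence $\mathcal A\tilde g_k\le-1/(5n)$.

Off $B$, some $j<k$ has $d_j\ge\delta$. Otherwise (2) would give $S_j/S_{j+1}\le C\delta^2$ for all $j<k$. Then $u_1\le C\delta^{2k-2}L_k'\to0$, contradicting $u_1>b\ge b_0$. Therefore $\mathcal A\tilde g_k\le o(\delta)-\delta/(4n^2)$ off $B$.

Since $\theta=o(\delta)$, every term of the sum in (14) is nonpositive. If $u_2\le b$, the state is in $B$ and $\tilde g_2\ge L_2'-2b$, so the constant function is inactive. This proves (18).

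**Conclusion.** For a large constant $C'$, let
$$H=\psi+M/\beta_1+C'N,\qquad \tilde H=M+C'N,$$
and subtract from $H$ its supremum.

When $u_2>b$, Lemma 2 gives $Z+\mathcal A\psi=J$. The required inequalities then follow from (17), (18) and $\delta/\beta_1=\kappa\varepsilon$. When $u_2\le b$, the terms $Z$, $\mathcal A\psi$ and $\mathcal AM$ are bounded, and the negative term $C'\mathcal AN$ dominates them. ∎
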